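# Learning with polyhedral constraints: finite, infinite and nested kernel expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multitask learning on an interval with the second-derivative regularizer, when the values of the $p$ task functions must lie in a polyhedron. We ask whether the solution is still a cubic spline with finitely many knots. We prove that it is for at most two tasks, for at most three inequalities, and for boxes, probability simplices and ordering constraints. With three tasks and four inequalities, two examples can force infinitely many knots, and this happens for an open set of labels. With more tasks, the accumulation points of the knots can themselves accumulate. The largest number of levels of accumulation, over all polyhedra and training sets, is exactly $\lfloor p/3\rfloor$.

**Key words:** kernel machines; constrained splines; representer theorem; chattering.

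## 1 Introduction

Gori and Melacci [1] showed that linear bilateral constraints on the tasks preserve the kernel expansion on the training examples. They observed, in an example with $P=\Delta$ on an interval, that a unilateral constraint can destroy it. It is natural to ask whether, for that operator and any polytope of admissible outputs, *finitely many additional centers* restore the expansion.

For one task, non-negative interpolating splines are known to need only finitely many extra knots [2], and the same holds in a piecewise linear strip [3]. For several tasks, support constraint machines [4] represent the solution through the reactions of the constraints. Computational approaches use tightened constraints [5] or cutting planes [6]. In optimal control, an accumulation of junctions is called chattering [7]. Robbins [8] found it for a state constraint of third order (see also [9]), whereas the constraints considered here have second order. Boarotto and Sigalotti [10] bounded the number of levels of accumulation by $(n-1)^2$ for generic single-input time-optimal problems in dimension $n$ without state constraints, and noted that their bound is not sharp.

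In this paper we find the least numbers of tasks and of inequalities for which finiteness fails, and we prove that the failure survives perturbation of the labels. We then show that each level of accumulation costs exactly three tasks. No independence of the active constraints and no genericity is assumed. We have not found these results in the literature. The use of a self-similar solution comes from the examples of Fuller and Robbins, and perturbing such a solution is a standard idea in chattering theory [7, 8].

## 2 Learning from polyhedral constraints

Let $X$ be a compact interval, and let $\mathcal E=\{(x_k,y_k)\}_{k=1}^{\ell}\subset X\times\mathbb R^p$ have $\ell\ge2$ distinct inputs. Let $C=\{y:Ay\ge b\}$, where $A$ has rows $a_1,\dots,a_q$. We assume that $Ay^\circ>b$ for some $y^\circ$. This loses nothing: a non-empty polyhedron has such a description in its affine hull, and projecting the labels onto the hull changes the loss by a constant. For $\lambda>0$ we consider

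$$\min_{f\in H^2(X;\mathbb R^p)}\ \frac12\sum_{k=1}^{\ell}|f(x_k)-y_k|^2+\frac\lambda2\int_X|f''|^2dx\qquad\text{s.t. }\ \phi_h:=a_h\cdot f-b_h\ge0,\quad h=1,\dots,q.\tag{1}$$

The functional is strictly convex and coercive, so the solution exists and is unique. Put $g(x)=\max(x,0)^3$, so that $g''''=6\delta$.

**Proposition 1.** *A feasible $f$ solves (1) if and only if*

$$f=\psi+\sum_{k=1}^{\ell}w_k\,g(\cdot-x_k)+g*\nu,\qquad w_k=\frac{y_k-f(x_k)}{6\lambda},\qquad \nu=\sum_{h=1}^qa_h\mu_h,\tag{2}$$

*where $\psi$ is affine, each $\mu_h\ge0$ is a finite measure supported on the zeros of $\phi_h$, and $\vartheta=\nu+\sum_kw_k\delta_{x_k}$ annihilates affine functions.*

*Proof.* The constant $y^\circ$ is strictly feasible. By the Kuhn–Tucker theorem for convex problems [11, Ch. 8], $f$ is therefore optimal if and only if there are measures $\mu_h\ge 0$, supported on the zeros of $\phi_h$, such that $\int_Xf''\cdot\varphi''=6\int\varphi\cdot d\vartheta$ for all $\varphi\in H^2$. This forces $\vartheta$ to annihilate affine functions. In that case $(g*\vartheta)''$ vanishes outside $X$, and $g*\vartheta$ satisfies the same identity by integration by parts. The identity then says that $f-g*\vartheta$ is affine. □

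A *gap* is a component of the interior of $X$ with the inputs removed. On a gap, $f$ is $C^2$ and

$$f''''=6\sum_ha_h\mu_h,\qquad\phi_h\ge0,\qquad\mu_h\ge0,\qquad\operatorname{supp}\mu_h\subset\{\phi_h=0\}.\tag{3}$$

Every zero of $\phi_h$ in a gap is *double*, meaning that $\phi_h'$ vanishes too.

A *knot* is a point near which $f$ is not a polynomial of degree at most three. The knots form a compact set $K$, which agrees with $\operatorname{supp}\nu$ on each gap. Thus (2) is a finite kernel expansion exactly when $K$ is finite.

Let $K^{(0)}=K$, and let $K^{(m+1)}$ be the set of accumulation points of $K^{(m)}$. The *depth* of $K$ is the supremum of the $m$ with $K^{(m)}\neq\emptyset$, and is zero if $K$ is empty. Depth zero means that $K$ is finite, and finite depth implies that $K$ is countable.

## 3 Learning under constraints with finite expansions

A function with double zeros at $0$ and $1$ is the integral of its fourth derivative against the Green's function

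$$G(x,s)=G(s,x)=\tfrac16x^2(1-s)^2(3s-x-2sx),\qquad 0\le x\le s\le1.$$

For $0<x,s<1$ we have

$$G(x,s)>0,\qquad G_{xx}(0,s)=s(1-s)^2,\qquad G_{xx}(1,s)=s^2(1-s).\tag{4}$$

We call constraint $h$ *one-signed* if the products $a_h\cdot a_j$, $j\ne h$, are all non-negative or all non-positive.

**Lemma 1.** *Let (3) hold on an open interval, and let $h$ be one-signed. After removing at most two points, $\phi_h$ is either positive or identically zero on each remaining interval.*

*Proof.* If the products are non-negative, then $\phi_h''''\ge0$. By (4), given three zeros $t_1<t_2<t_3$, the equality $\phi_h(t_2)=0$ forces $\phi_h=0$ on $[t_1,t_3]$. So the zero set has at most two points or is an interval.

If the products are non-positive, then $\phi_h''''\le0$ wherever $\phi_h>0$. By (4), no component of $\{\phi_h>0\}$ can have zeros at both ends. So the zero set is connected. □

**Theorem 1.** *The solution of (1) has*

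*i) at most $2q$ knots in each gap, if every constraint is one-signed;*

*ii) at most $26$ knots in each gap, if $q\le3$.*

*Proof.* i) Remove the points given by Lemma 1 for all $h$. On a remaining interval, let $V$ be the span of the $a_h$ with $\phi_h\equiv0$. Then $f''''$ takes values in $V$, while the projection of $f$ onto $V$ is constant. Hence $f''''=0$.

ii) Let $N_q$ be the supremum of the number of knots over all systems (3) with $q$ constraints on an open interval, so $N_0=0$. For $1\le q\le3$ some constraint is one-signed. Indeed, two of $a_1\cdot a_2$, $a_1\cdot a_3$, $a_2\cdot a_3$ have the same weak sign, and any two share an index.

Apply Lemma 1 to that constraint $h$. Where $\phi_h>0$, it can be dropped. Where $\phi_h\equiv0$, we have $a_h\cdot f''''=0$. There (3) holds for the other constraints, after projecting their normals onto $a_h^\perp$ and adjusting $b$. Thus $N_q\le2+3N_{q-1}$, and $N_3\le26$. □

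Case i) covers boxes, the ordering $f_1\le\dots\le f_p$, and the probability simplex in its affine hull, for any $p$.

## 4 Learning under general polyhedral constraints

The bound on the depth rests on the following property of the first four moments of $\nu$.

**Lemma 2.** *Let $\mu_h\ge0$, $h\in R$, be finitely many finite measures on a compact interval $J$. Put $\nu=\sum_ha_h\mu_h$ and $v=g*\nu$. Assume that there is a vector $e$ such that, for all $h\in R$,*

$$a_h\cdot e>0,\qquad a_h\cdot v\ge0\ \text{ on }J,\qquad a_h\cdot v=a_h\cdot v'=0\ \text{ on }\operatorname{supp}\mu_h.$$

*If $\operatorname{supp}\nu$ is infinite, then the vectors $\int\tau^jd\nu(\tau)$, $j=0,\dots,3$, span at least three dimensions.*

*Proof.* If $B(s,\tau)$ is symmetric and affine in each variable, then

$$\iint(s-\tau)^2B(s,\tau)\,d\nu(s)\cdot d\nu(\tau)=0.\tag{5}$$

Indeed, the integral is twice its part over $\tau<s$. There the inner integral is a combination of $v(s)$ and $v'(s)$, which are both orthogonal to $a_h$ on $\operatorname{supp}\mu_h$.

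The positive measure $e\cdot\nu$ has infinite support. Let $\sigma_1<\sigma_2$ be the zeros of its orthogonal polynomial of degree two. They lie in $J$. Let $L_1,L_2$ be the affine functions with $L_i(\sigma_j)=\delta_{ij}$, and put

$$c_j=\int L_1^{3-j}L_2^{\,j}\,d\nu,\qquad j=0,\dots,3.$$

These vectors have the same span as the moments. Orthogonality gives $e\cdot c_1=e\cdot c_2=0$. Since $L_1+L_2=1$,

$$c_0+c_1=\int L_1^2\,d\nu,\qquad c_2+c_3=\int L_2^2\,d\nu,\tag{6}$$

so $e\cdot c_0>0$ and $e\cdot c_3>0$.

Now $s-\tau$ is a constant multiple of $L_1(s)L_2(\tau)-L_2(s)L_1(\tau)$. Take for $B$ in (5) the functions $L_1(s)L_1(\tau)$, $L_2(s)L_2(\tau)$ and $L_1(s)L_2(\tau)+L_2(s)L_1(\tau)$. We get

$$c_0\cdot c_2=|c_1|^2,\qquad c_1\cdot c_3=|c_2|^2,\qquad c_0\cdot c_3=c_1\cdot c_2.\tag{7}$$

Suppose that the span has dimension at most two. Choose orthonormal coordinates in it, with the first axis along the projection of $e$. Then

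$$c_0=(\alpha_0,\eta_0),\quad c_1=(0,\eta_1),\quad c_2=(0,\eta_2),\quad c_3=(\alpha_3,\eta_3),\qquad\alpha_0,\alpha_3>0.$$

The first two equations of (7) read $\eta_0\eta_2=\eta_1^2$ and $\eta_1\eta_3=\eta_2^2$. If one of $\eta_1,\eta_2$ is non-zero, then both are, and $\eta_0\eta_3=\eta_1\eta_2$. The third equation then gives $\alpha_0\alpha_3=0$, which is false. Hence $c_1=c_2=0$ and $c_0\cdot c_3=0$.

Put $\tilde\nu=c_0\delta_{\sigma_1}+c_3\delta_{\sigma_2}$ and $\tilde v=g*\tilde\nu$. By (6), $c_0$ and $c_3$ are non-negative combinations of the $a_h$. Thus

$$\int v\cdot d\tilde\nu\ge0,\qquad\int v\cdot d\nu=0,\qquad\int\tilde v\cdot d\tilde\nu=(\sigma_2-\sigma_1)^3c_0\cdot c_3=0.$$

The measure $\vartheta=\nu-\tilde\nu$ annihilates cubics, so $F=v-\tilde v$ has compact support. Since $g(x)-g(-x)=x^3$, we also have $\int\tilde v\cdot d\vartheta=\int F\cdot d\tilde\nu=\int v\cdot d\tilde\nu$. Therefore

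$$\frac16\int|F''|^2dx=\int F\cdot d\vartheta=-2\int v\cdot d\tilde\nu\le0.$$

So $F=0$ and $\nu=\tilde\nu$, although $\nu$ has infinite support. □

**Proposition 2.** *The knots of the solution of (1) have depth at most $\lfloor p/3\rfloor$.*

*Proof.* For $t\in X$, let $R_+(t)$ and $R_-(t)$ be the sets of $h$ for which zeros of $\phi_h$ accumulate at $t$ from the right and from the left. Put

$$V_\pm(t)=\operatorname{span}\{a_h:h\in R_\pm(t)\},\qquad\rho(t)=\max_\pm\dim V_\pm(t).$$

We claim that, if knots accumulate at $t$ from one side, then $\rho(s)\le\rho(t)-3$ for all $s$ close enough to $t$ on that side. By induction this gives $\rho\ge3m$ on $K^{(m)}$, which proves the proposition.

By reflection, it suffices to treat the right side. Choose $I=(t,t+\varepsilon)$ inside a gap, so that only constraints in $R_+(t)$ have zeros in $I$. On $I$, the function $f$ is a cubic polynomial plus $v=g*(\nu|_I)$, and $v(x)=o((x-t)^3)$. For $h\in R_+(t)$, the cubic $\phi_h-a_h\cdot v$ is thus $o((x-t)^3)$ along a sequence tending to $t$. It vanishes identically, so $\phi_h=a_h\cdot v$ on $I$.

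Fix $s\in I$ and put

$$P_+(x)=\int_{(t,s]}(x-\tau)^3d\nu(\tau),\qquad P_-(x)=\int_{(t,s)}(x-\tau)^3d\nu(\tau).$$

Then $v(x)=P_\pm(x)+o(|x-s|^3)$ as $x\to s^\pm$. As before, $a_h\cdot P_\pm\equiv0$ for $h\in R_\pm(s)\subset R_+(t)$. The coefficients of $P_\pm$ therefore lie in $V_+(t)$ and are orthogonal to its subspace $V_\pm(s)$. By Lemma 2, with $J=[t,s]$ and $e=y^\circ-f(t)$, they span at least three dimensions. This proves the claim. □

In particular, (2) is always an absolutely convergent expansion with countably many centers, and it is finite when $p\le2$.

## 5 Learning under pyramidal constraints

We now construct solutions of positive depth, with $b=0$. A *take-off* for the cone $C$ is a function $v=g*\nu$, together with a number $T$, such that:

- $\nu=\sum_ha_h\mu_h$, where each $\mu_h\ge0$ is finite and has compact support in $\{x<T:a_h\cdot v(x)=0\}$;
- $v(x)\in C$ for $x\le T$, and $Av(T)>0$.

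Its depth is the depth of $\operatorname{supp}\nu$.

**Lemma 3.** *Let $v$ be a take-off and let $x_0<\min\operatorname{supp}\nu$. For small $\eta>0$, put $x_1=T$, $x_2=T+\eta$ and $X=[x_0,x_2]$. For every $\lambda>0$ there are labels $y_1,y_2$ for which the solution of (1) equals $v$ on $[x_0,T]$.*

*Proof.* Set

$$w_1=-\frac1\eta\int(x_2-\tau)\,d\nu,\quad w_2=\frac1\eta\int(x_1-\tau)\,d\nu,\quad f=v+w_1g(\cdot-x_1),\quad y_k=f(x_k)+6\lambda w_k.\tag{8}$$

On $[x_1,x_2]$ we have $f=v(T)+O(\eta)$, so $f$ is feasible. The measure $\nu+w_1\delta_{x_1}+w_2\delta_{x_2}$ annihilates affine functions, and Proposition 1 applies. □

SELF-SIMILAR SOLUTIONS

Consider the square pyramid

$$C_\beta=\{y\in\mathbb R^3:\ |y^{(1)}|\le\beta y^{(3)},\ |y^{(2)}|\le\beta y^{(3)}\},\qquad0<\beta<\sqrt{8/27}.$$

Its four normals are $e_n=(\cos\frac{n\pi}2,\sin\frac{n\pi}2,\beta)$, and $e_n\cdot e_{n+j}=s_j:=\beta^2+\cos\frac{j\pi}2$. All congruences below are modulo 4. By continuity we can choose $r\in(0,1)$ such that

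$$\beta^2=\frac{\kappa^2}{(\kappa-1)(\kappa^2+2)},\qquad\kappa:=\frac{(1+r)^2}r>4.$$

Put

$$\gamma=\frac{1-r}{1+r},\qquad\Lambda=\frac{\beta^2}{\kappa(\kappa-2)},\qquad\xi(x)=\frac{1+rx^2}{(1+r)x},\qquad S_i(x)=\sum_{j\ge0}s_j(1-r^j)^ix^j.$$

Then $S_0(x)=\beta^2/(1-x)+1/(1+x^2)$ and $S_{i+1}(x)=S_i(x)-S_i(rx)$. On $(0,1)$ we have $\xi>1$ and $\xi'<0$. Since $\xi(0^+)=\infty$ and $\xi(r)=\kappa-3$, there is a unique $z\in(0,1)$ with $\xi(rz)=\kappa-1$.

**Lemma 4.** *We have $S_1(z)=S_1(rz)=S_1(r^2z)=\gamma\Lambda>0$. Consequently $S_2(z)=S_2(rz)=S_3(z)=0$. Moreover, $S_2'(z)>0>S_2'(rz)$.*

*Proof.* Writing $\xi=\xi(x)$, the formula for $S_0$ gives

$$S_1(x)=\gamma\left(\frac{\beta^2}{\xi-1}-\frac1{\xi^2+\gamma^2}\right).$$

We have $\xi(x)+\xi(r^2x)=(\kappa-2)\xi(rx)$ and $\xi(x)\xi(r^2x)=\xi(rx)^2+\kappa-4$. The monic cubic with roots $\xi(z),\xi(rz),\xi(r^2z)$ is therefore

$$\begin{aligned}N(\xi)&=(\xi-\kappa+1)\big(\xi^2-(\kappa-1)(\kappa-2)\xi+\kappa^2-\kappa-3\big)\\&=\big(\xi-(\kappa-1)^2\big)(\xi^2+\gamma^2)+(\xi-1)/\Lambda.\end{aligned}$$

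The second line follows by comparing coefficients, using $\gamma^2=1-4/\kappa$ and $1/\Lambda=(\kappa-1)(\kappa-2)(\kappa^2+2)/\kappa$. Hence

$$S_1(x)-\gamma\Lambda=-\frac{\gamma\Lambda\,N(\xi)}{(\xi-1)(\xi^2+\gamma^2)}.$$

This function is negative near $0$, and its zeros in $(0,1)$ are the simple zeros $r^2z<rz<z$. So $S_1'$ has signs $+,-,+$ at these points, which gives the signs of $S_2'$. □

**Proposition 3.** *Let $v^\circ(x)=\sum_{n\in\mathbb Z}z^ne_n\,g(x-r^n)$. Each $e_j\cdot v^\circ$ is positive on $(0,\infty)$, except at the points $r^n$ with $n\equiv j$. There it has double zeros with positive second derivative.*

*Proof.* Put $\phi=e_0\cdot v^\circ$. Since $e_j\cdot v^\circ(r^jx)=(zr^3)^j\phi(x)$ for all $j\in\mathbb Z$, it suffices to study $\phi$ on $[r^4,1]$. By Lemma 4,

$$\phi(1)=S_3(z)=0,\qquad\phi'(1)=3S_2(z)=0,\qquad\phi''(1)=6S_1(z)>0.$$

By scaling, $r^4$ is also a double zero with $\phi''>0$.

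On $(r^4,r^3)$ we have $\phi'''=6z^4S_0(z)>0$, and $\phi'''$ jumps upward at $r^3$. So $\phi''>0$ on $[r^4,r^2]$. On $[r^2,1]$, the function $\phi''$ has two linear pieces and positive end values. It must be negative somewhere, because $\phi'(r^4)=\phi'(1)$. Thus $\phi$ is strictly convex, then concave, then strictly convex. It is positive on the convex parts, apart from the two double zeros, and hence also on the concave part. □

Keeping the terms with $n\ge0$ and taking $T=r^{-1/2}$, we obtain a take-off of depth one.

*Example 1.* For $r=1/2$ we get $\beta^2=162/623$ and $z=(21-\sqrt{409})/2\approx0.388$. The solution given by Lemma 3 vanishes for $x\le0$. It touches the four faces of the pyramid in cyclic order at $1,\frac12,\frac14,\dots$, and each contact adds a kernel to the expansion.

We shall use twice the following consequence of Proposition 3.

**(P)** Take a compact interval in $(0,\infty)$ whose ends are not zeros of $e_j\cdot v^\circ$. Suppose that a function is close enough to $e_j\cdot v^\circ$ in $C^2$ there, and has a double zero close to each zero of $e_j\cdot v^\circ$. Then it is positive on the rest of the interval.

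This follows from strict convexity near the zeros and uniform closeness away from them.

PERTURBATION OF THE LABELS

The linearized contact conditions will have determinant

$$D(x)=2S_3(x)\big(S_1(z)-S_1(rx)\big)+3S_2(x)S_2(rx).$$

**Lemma 5.** *$D$ is not identically zero, and it vanishes at $0$, at $rz$, and at some $x_*\in(-z,0)$.*

*Proof.* Expanding at $0$ gives $D(x)=D_1x\,(1+D_2x+O(x^2))$, where

$$D_1=2\beta^2(1-r)^3\gamma\Lambda\ne0,\qquad D_2=r(1+r)\Big(\kappa-\frac\kappa{\beta^2}+\frac{\beta^2}{2\Lambda}\Big).$$

With $Y_j=S_1(r^jx)-S_1(z)$, we can write

$$D=Y_1^2+Y_0Y_1+Y_1Y_2-3Y_0Y_2.\tag{9}$$

The involution $\iota(x)=1/(r^3x)$ exchanges $\xi(x)$ with $\xi(r^2x)$ and preserves $\xi(rx)$. So $D\circ\iota=D$.

Substitute $Y_j=S_0(r^jx)-S_0(r^{j+1}x)-S_1(z)$ in (9). All squares $S_0(r^jx)^2$ cancel. Since $D$ has simple zeros at $0$ and $\infty$, it follows that

$$\Pi(x)=\frac{D(x)}x\prod_{j=0}^3(1-r^jx)(1+r^{2j}x^2)$$

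is a polynomial of degree ten. Its zeros form five pairs $\{x,\iota(x)\}$, because a zero at a fixed point of $\iota$ has even order. By (9) and Lemma 4, four pairs are represented by $z/r,z,z,rz$. These numbers all lie below the fixed point $r^{-3/2}$, so none is the image of another. Let $x_*$ represent the fifth pair.

The sum of the reciprocals of the zeros is $-\Pi'(0)/\Pi(0)=r(1+r)(\kappa-2)-D_2$. A pair contributes $r(1+r)\xi(rx)$, so the four known pairs contribute $r(1+r)\kappa(\kappa-1)$. Subtracting gives

$$\xi(rx_*)=-\Big(\frac{\kappa^2}2-\kappa+\frac2\kappa\Big)<-(\kappa-1),$$

where the inequality uses $\kappa>4$. On $(-z,0)$, the function $\xi(rx)$ takes every value below $-(\kappa-1)$. So one member of the fifth pair lies there. □

**Theorem 2.** *Let $C=C_\beta$ with $0<\beta<\sqrt{8/27}$, and let $\lambda>0$. There are an interval $X$, two inputs, and a non-empty open set of labels $(y_1,y_2)\in\mathbb R^6$ for which the solution of (1) has infinitely many knots. For small $\lambda$, these labels can be taken in the interior of $C_\beta$.*

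*Proof.* We construct a six-parameter family of take-offs. Choose $\theta$ with $\max(r,|x_*|/z)<\theta<1$, such that $D(z\zeta)\ne0$ for complex $\zeta$ with $|\zeta|=\theta$. Let $\mathcal B$ be the Banach space of sequences $(\alpha_n)_{n\ge0}$ with finite norm $\sup_n\theta^{-n}|\alpha_n|$. For small $(\alpha,\tau)\in\mathcal B^2$, put

$$v(x)=\sum_{n\ge0}m_ne_n\,g(x-t_n),\qquad m_n=z^n(1+\alpha_n),\qquad t_n=r^n(1+\tau_n).$$

Each $e_n\cdot v$ has a double zero at $t_n$ if and only if

$$\sum_{j\ge1}s_jz^j(1+\alpha_{n+j})(1-r^j+\tau_n-r^j\tau_{n+j})^i=0,\qquad i=3,2,\quad n\ge0.\tag{10}$$

The left sides define a smooth map $\mathcal B^2\to\mathcal B^2$ that vanishes at $0$. Its differential there is $Q(\Sigma)$, where $\Sigma$ is the left shift, of norm $\theta$, and

$$Q(\zeta)=\begin{pmatrix}S_3(z\zeta)&-3S_2(rz\zeta)\\ S_2(z\zeta)&2\big(S_1(z)-S_1(rz\zeta)\big)\end{pmatrix},\qquad\det Q(\zeta)=D(z\zeta).$$

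After complexification, $D(z\Sigma)$ is an invertible operator times finitely many factors $\Sigma-\zeta$ with $|\zeta|<\theta$. Each factor has a one-dimensional kernel. It is also onto, because $\Sigma$ has a right inverse of norm $1/\theta$. Multiplying by the adjugate of $Q$, we see that $Q(\Sigma)$ is onto and has a finite-dimensional kernel.

By Lemma 5, this kernel contains a non-zero real sequence $(\zeta^nc)_{n\ge0}$, with $c\in\ker Q(\zeta)$, for each of $\zeta=0,\ r,\ x_*/z$ (here $0^0=1$). These three sequences are independent. By the implicit function theorem, the small solutions of (10) contain a three-dimensional manifold through $0$.

Let $T=r^{-1/2}$. As $(\alpha,\tau)\to0$, the functions $(zr^3)^{-n}e_{n+j}\cdot v(r^nx)$ tend to $e_j\cdot v^\circ(x)$ in $C^2[rT,T]$, uniformly in $n$. By (P), every small solution of (10) is a take-off. So is

$$c_1\sum_{n\ge0}m_ne_n\,g(x-c_0-c_2t_n)$$

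for $(c_0,c_1,c_2)$ near $(0,1,1)$. These six parameters can be recovered from the function. The knots converge to $c_0$, and then $c_1$ and $c_2$ are determined because $\alpha_n,\tau_n\to0$.

Apply Lemma 3 with $x_0=-1$ and a single $\eta$, valid on a small open set of parameters. The labels (8) depend continuously on the parameters. They also depend injectively on them, since the labels determine the solution of (1). By invariance of domain, a continuous injection of an open subset of $\mathbb R^6$ into $\mathbb R^6$ has open image. Finally, $f$ and $w_k$ in (8) do not depend on $\lambda$, and $f(x_k)$ is interior to $C_\beta$. This gives the last assertion. □

By Theorem 1 and Proposition 2, neither three tasks nor four inequalities can be reduced.

NESTED SOLUTIONS

To raise the depth, we add three tasks that follow the pyramid solution. We tilt the four faces so that their contacts repeatedly bring a given take-off back to rest. The first lemma builds one such excursion, using the classical covariance of splines under Möbius maps.

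**Lemma 6.** *Suppose that $C$ has a take-off of depth $m\ge1$. Then there is a function*

$$u=g*\tilde\nu+\sum_{j=0}^3d_j\,g(\cdot-r^j),\qquad\tilde\nu=\sum_ha_h\tilde\mu_h,\qquad d_j\in\mathbb R^p,$$

*which takes values in $C$, vanishes outside $[r^4,1]$, and satisfies $Au>0$ on $[r^3,r]$. Each $\tilde\mu_h\ge0$ is finite and is supported on zeros of $a_h\cdot u$ in $[r^4,r^3)$, and $\operatorname{supp}\tilde\nu$ has depth $m$.*

*Proof.* Normalize the take-off so that $T=1$ and $\operatorname{supp}\nu\subset[0,1)$. For $\eta>0$ put

$$v_\eta(x)=\int(1-\tau)^3\,g\Big(x-\frac{\eta\tau}{1-\tau}\Big)\,d\nu(\tau).$$

This vanishes for $x\le0$ and equals $(x+\eta)^3v(x/(x+\eta))$ for $x\ge0$. So it takes values in $C$, and the transported measures remain supported on the zeros of their constraints. Its knots form a homeomorphic copy of $\operatorname{supp}\nu$ within $O(\eta)$ of $0$.

Define $\tilde\nu$ by $g*\tilde\nu=v_\eta(\cdot-r^4)$. For small $\eta$ and $x\ge r^3$, this function is a cubic, which tends to $(x-r^4)^3v(1)$ as $\eta\to0$. The four polynomials $(x-r^j)^3$ form a basis of the cubics, so there are unique $d_j$ with $u=0$ for $x\ge1$.

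On $[r^3,r]$, the function $u$ tends uniformly to $B(x)v(1)$. Here $B$ is a positive multiple of the cubic B-spline with knots $r^4,r^3,r^2,r,1$, which is positive on $(r^4,1)$ [12]. Thus $Au>0$ on $[r^3,r]$ for small $\eta$. On $[r,1]$, we have $u=d_0(1-x)^3$, a non-negative multiple of $u(r)$. □

For $\hat z\in(0,1)$ and $c_0,\dots,c_3\in\mathbb R^3$, extended with period four, put

$$W(x)=\sum_{n\in\mathbb Z}\hat z^nc_n\,g(x-r^n).$$

**Lemma 7.** *The map $(c,\hat z)\mapsto\big(c_j\cdot W(r^j),\,c_j\cdot W'(r^j)\big)_{j=0}^3\in\mathbb R^8$ vanishes and has surjective differential at $c_j=e_j$, $\hat z=z$.*

*Proof.* It vanishes by Proposition 3. Let $M_{ij}=c_i\cdot c_j$. Up to an invertible linear map depending smoothly on $\hat z$, the $j$-th pair is

$$\sum_{i=1}^4M_{j,j+i}E_i,\qquad E_i=\sum_{n\ge1,\ n\equiv i}\hat z^n(1-r^n)^2\,(1,r^n)\in\mathbb R^2.$$

We first show that, at $\hat z=z$, the vectors $E_i$ and $E_4$ are independent for $i=2,3$. Suppose that $E_i=\alpha E_4$. Then the function

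$$F(x)=\sum_{n\equiv i}z^ng(x-r^n)-\alpha\sum_{n\equiv0}z^ng(x-r^n)\qquad(n\in\mathbb Z)$$

has a double zero at $1$. Since $F(r^4x)=(zr^3)^4F(x)$, it also has one at $r^4$, and $F''(r^4)=(zr)^4F''(1)$. Its only knot between them is $r^i$. So (4) gives $F''(r^4)/F''(1)=(1-r^i)/(r^i-r^4)>1$, a contradiction.

The matrix $[e_0|\dots|e_3]$ has rank three, with kernel spanned by $\chi=(1,-1,1,-1)$. Varying $c$ therefore produces every symmetric variation $\dot M$ with $\chi^\top\dot M\chi=0$. We complexify and split the target into the four spaces $\{(\omega^jE)_j:E\in\mathbb C^2\}$, where $\omega^4=1$. In each we obtain two independent vectors $E$, as follows. Unlisted entries of $\dot M$ are zero, and all the listed variations satisfy $\chi^\top\dot M\chi=0$.

- For $\omega=-1$, the variations $\dot M_{jj}=\omega^j$ and $\dot M_{j,j+2}=\omega^j$ give $E_4$ and $E_2$.
- For $\omega=\pm\mathrm i$, the variations $\dot M_{jj}=\omega^j$ and $\dot M_{j,j+1}=\dot M_{j+1,j}=\omega^j$ give $E_4$ and $E_1+\omega^{-1}E_3$. Their determinant has non-zero imaginary part.
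- For $\omega=1$, the all-ones variation gives $\sum_iE_i$, whose entries are positive. Varying $\hat z$ gives $(S_2'(z),rS_2'(rz))$, whose entries have opposite signs by Lemma 4. □

**Theorem 3.** *For every $p\ge1$ and $\lambda>0$, the largest depth of the knots of a solution of (1), over all intervals, training sets and polyhedra in $\mathbb R^p$, is exactly $\lfloor p/3\rfloor$. It is attained with two examples and a bounded polytope.*

*Proof.* The upper bound is Proposition 2. We show by induction on $m\ge1$ that some cone in $\mathbb R^{3m}$, given by $4m$ inequalities, has a take-off of depth $m$. Proposition 3 gives the case $m=1$.

Given such a cone $C$, take $u$ from Lemma 6. For $\varepsilon>0$ define

$$U(x)=\sum_{n\in\mathbb Z}(\hat zr^3)^{4n}u(r^{-4n}x),\qquad V=(\varepsilon U,W).$$

Let $C^+\subset\mathbb R^{3m+3}$ have the old normals $(a_h,0)$ and the four new normals

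$$a_j^+=(\varepsilon\hat z^{-j}d_j,\ c_j),\qquad j=0,\dots,3.$$

Then $V=g*\nu^+$, where $\nu^+$ is the sum, over $n\in\mathbb Z$, of two kinds of terms:

- the measure $\varepsilon\hat z^{4n}(\tilde\nu,0)$, pushed forward by $x\mapsto r^{4n}x$;
- the atoms $\hat z^{4n+j}a_j^+\delta_{r^{4n+j}}$, $j=0,\dots,3$.

The supports of the summands of $U$ have disjoint interiors. So the old constraints hold, and their measures are supported on their zeros.

The function $a_j^+\cdot V$ has a double zero at $r^j$ if and only if

$$c_j\cdot W(r^j)+\varepsilon^2\hat z^{-j}d_j\cdot u(r^j)=0,\qquad c_j\cdot W'(r^j)+\varepsilon^2\hat z^{-j}d_j\cdot u'(r^j)=0.$$

By Lemma 7 and the implicit function theorem, these eight equations have solutions with $c_j\to e_j$ and $\hat z\to z$ as $\varepsilon\to0$. Along them, $a_j^+\cdot V\to e_j\cdot v^\circ$ in $C^2[r^{j+2},r^{j-2}]$. Now use (P) and the identity $V(r^4x)=(\hat zr^3)^4V(x)$. For small $\varepsilon$, they show that $a_j^+\cdot V$ is positive on $(0,\infty)$, except for zeros at the points $r^{4n+j}$.

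Take $T\in(r^2,r)$, where all constraints are strict. The restriction of $\nu^+$ to $[0,T)$ is finite because $\hat z<1$, so it defines a take-off for $C^+$. Its support consists of copies of $\operatorname{supp}\tilde\nu$ shrinking to $0$, a sequence of powers of $r$, and $0$ itself. Its depth is therefore $m+1$.

Lemma 3 turns the take-off with $m=\lfloor p/3\rfloor$ into a solution with two examples. Any remaining tasks are given zero labels. Intersecting the constraint set with a box that contains the range of the solution leaves the solution unchanged. □

## 6 Conclusions

For $P=\Delta$ on an interval, finitely many additional centers restore the kernel expansion under polyhedral constraints when $p\le2$ or $q\le3$. They can fail to do so, on an open set of labels, as soon as $p=3$ and $q=4$. In general, the maximal depth of the centers is $\lfloor p/3\rfloor$.

Two questions are not settled here. Theorem 1 gives finiteness for $C_\beta$ when $\beta\ge1$, and we do not know what happens for $8/27\le\beta^2<1$. We also do not know whether depth two or more can persist on an open set of labels.

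## References

1. Gori, M., Melacci, S.: Learning with convex constraints. In: Artificial Neural Networks, ICANN 2010. Springer (2010)
2. Opfer, G., Oberle, H.J.: The derivation of cubic splines with obstacles by methods of optimization and optimal control. Numerische Mathematik **52** (1988) 17–31
3. Dontchev, A.L.: Best interpolation in a strip. Journal of Approximation Theory **73** (1993) 334–342
4. Gnecco, G., Gori, M., Melacci, S., Sanguineti, M.: Foundations of support constraint machines. Neural Computation **27** (2015) 388–480
5. Aubin-Frankowski, P.-C., Szabó, Z.: Hard shape-constrained kernel machines. In: Advances in Neural Information Processing Systems 33 (2020)
6. Arai, H., Kitahara, D.: One-dimensional nonnegative spline smoothing via convex semi-infinite programming with a cutting-plane method. arXiv:2605.03711 (2026)
7. Zelikin, M.I., Borisov, V.F.: Theory of Chattering Control. Birkhäuser (1994)
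8. Robbins, H.: Junction phenomena for optimal control with state-variable inequality constraints of third order. Journal of Optimization Theory and Applications **31** (1980) 85–99
9. Wang, Y., Hu, C., Li, Z., Lin, Y., Lin, S., He, S.: Chattering phenomena in time-optimal control for high-order chain-of-integrator systems with full state constraints. arXiv:2403.17675 (2024)
10. Boarotto, F., Sigalotti, M.: Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities. arXiv:1705.10055 (2017)
11. Luenberger, D.G.: Optimization by Vector Space Methods. Wiley (1969)
12. de Boor, C.: A Practical Guide to Splines. Springer (1978)
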